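\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Id}{\mathrm{Id}}

\title{A universal nested design for multi-fidelity computer experiments\\ with correlated levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-fidelity experiment must decide which simulators to run, and where, under a fixed budget. Design theory has concentrated on space-filling designs and on emulators that treat the increments between levels separately. We consider all designs, and all stationary Gaussian models in which the $L$ simulators and the target are linear combinations of independent Mat\'ern fields. The input dimension and the range of smoothness are fixed, the correlation lengths lie in $[1/N,1]$, and the budget is at most $N$. The variances and the correlations between levels are unrestricted. We construct one explicit nested design that is nearly optimal for all these models at once. When the emulator uses the true covariance, its maximum prediction variance is at most $\Lambda$ times the smallest integrated variance attainable by any sequential design that knows the model, at no more than $L\Lambda$ times the cost. Here $\Lambda=\exp(O(\sqrt{\log N\log\log N}))=N^{o(1)}$. This is nearly sharp: for suitable costs, every one-shot design that does not know the covariance loses a factor $\exp(c\sqrt{\log N})$ on some such model with exponential kernels. A matrix recursion computes the optimal accuracy, up to the same factors, before any run is made. The design places clusters of cheap runs around expensive ones. Clustering cannot be dispensed with: in a family of two-simulator models with a smooth target, Latin hypercube and quasi-uniform designs need nearly the square of the optimal budget.
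\end{abstract}

\section{Introduction}

A Gaussian process (GP) emulator replaces an expensive simulator by a prediction built from a limited number of runs. When the simulator exists in several versions of different accuracy and cost, the runs can be shared among them. Ehara and Guillas \cite{EG} ask how this should be done to obtain the most accurate emulator for a given budget. Their method, MLASCE, models the increments between consecutive levels as independent Mat\'ern processes and chooses levels and inputs sequentially. They also derive numbers of runs by minimising an error bound on tensor grids. Their paper raises issues that this analysis does not cover: nested space-filling designs may be too restrictive, the increments may become rougher as the level increases, and the simulators need not form a hierarchy. In their non-hierarchical example, one increment cancels another. These issues lead to a general question. If the levels may be correlated in an arbitrary way, and differently at different length scales, what does a good design look like?

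The standard practice is to combine the autoregressive model \cite{KO,LG} with nested space-filling designs \cite{Qian}, and the theory follows this practice. Sung et al.\ \cite{Sung} bound the cost of telescoping kernel emulators on quasi-uniform designs. Chen and Tuo \cite{CT} optimise nested quasi-uniform designs for independent Mat\'ern increments. Salatovic, Teckentrup and Krumscheid \cite{STK} extend such bounds to the posterior variance with estimated scales. Zaytsev and Burnaev \cite{ZB} find the best ratio of sample sizes for two levels on infinite grids. In these works the problem splits into one interpolation problem per increment. This splitting discards information in other common models, such as those where the numerical error is independent of the exact solution \cite{TWY} or can be extrapolated away \cite{Oates}. Chen, Fan and Wang \cite{CFW} bound the gain from co-kriging on given designs, mainly for separable covariances. For estimating an expectation from independent samples, Schaden and Ullmann \cite{SU} optimise the allocation under arbitrary correlations. We know of no corresponding result for emulation, where the positions of the runs must also be chosen.

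We answer the question, up to subpolynomial factors, for the Mat\'ern linear model of coregionalisation in fixed dimension, with bounded smoothness and correlation lengths in $[1/N,1]$. There are three contributions. First, a single nested design is nearly optimal for every such model (Theorem~\ref{main}). It is described by the digits of the inputs and does not use the covariance. The comparison is with all designs, whether sequential, non-nested or tailored to the model. Second, the optimal accuracy can be computed, up to the same factors, by a short matrix recursion (Theorem~\ref{rec}). Third, we show that the main features of this solution are unavoidable. Space-filling designs can lose a power of the budget, although the model is stationary and known (Theorem~\ref{sf}). A loss of $\exp((\log N)^{1/2+o(1)})$, as in Theorem~\ref{main}, is necessary for one-shot designs that do not know the covariance (Theorem~\ref{price}).

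The proof compares the design problem with one for a Gaussian process on a tree, where any design can be sorted into a canonical position. The sorting is the classical argument behind universal trees \cite{GL,Cz}. Relating smooth functions to digit expansions is in the spirit of scrambled nets \cite{Owen,Dick}, and our recursion is an instance of Kalman filtering on trees \cite{CWB}. Nested clusters have long been used to estimate covariance parameters \cite{YM,ZS}; here they are needed for prediction when those parameters are known. The main new step is a two-sided comparison between Mat\'ern fields and tree processes that respects the cost of every run and all correlations between levels.

Section~\ref{model} introduces the model. Section~\ref{design} constructs the design and proves its near-optimality, and Section~\ref{compute} gives the recursion. Section~\ref{examples} contains the two lower bounds. The longer proofs are in the appendices.

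\section{Gaussian process emulation with correlated levels: model and criterion}\label{model}

\subsection{Covariance structure}

The input domain is $\Omega=[0,1]^d$. The simulators are $y_1,\dots,y_L$, and a run of $y_l$ costs $t_l\ge1$. The target $y_0$ may be one of the simulators, or an exact solution that cannot be computed. We assume that $Y=(y_0,\dots,y_L)^\top$ is a centred stationary GP on $\R^d$ with an even, real symmetric, positive semidefinite spectral density $S$. Thus, for a finitely supported $\R^{L+1}$-valued measure $w=\sum_xw_x\delta_x$,
\[
w(Y)=\sum_xw_x^\top Y(x),\qquad \hat w(\omega)=\sum_xw_xe^{\mathrm i\omega\cdot x},\qquad \Var w(Y)=\int_{\R^d}\hat w^*S\,\hat w\,d\omega .
\]
Fix an integer $s>d/2$ and constants $\nu_0>0$ and $A\ge2^s$. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and let $\preceq$ be the positive semidefinite order. The following condition depends on a parameter $N\ge16$.

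\begin{cond}\label{cond}
Whenever $|\omega|\le|\omega'|$,
\begin{align}
S(\omega')&\preceq A\,S(\omega),\tag{S1}\\
\langle\omega\rangle^{2s}S(\omega)&\preceq A\,\langle\omega'\rangle^{2s}S(\omega'),\tag{S2}\\
|\omega'|^{d+2\nu_0}S(\omega')&\preceq A\,|\omega|^{d+2\nu_0}S(\omega)\qquad\text{if }|\omega|\ge N.\tag{S3}
\end{align}
\end{cond}

A Mat\'ern field with smoothness $\nu$ and correlation length $\lambda$ has spectral density proportional to $(1+\lambda^2|\omega|^2)^{-\nu-d/2}$. For $\nu=1/2$ its correlation is the exponential kernel $e^{-|x-x'|/\lambda}$. The density satisfies Condition~\ref{cond} if $\nu\in[\nu_0,s-d/2]$ and $\lambda\in[1/N,1]$. Indeed, it decreases in $|\omega|$, its product with $\langle\omega\rangle^{2s}$ increases, and $\lambda^2|\omega|^2\le1+\lambda^2|\omega|^2\le2\lambda^2|\omega|^2$ for $|\omega|\ge N$. The condition is preserved by sums and by multiplication with positive semidefinite matrices. It therefore holds for every linear model of coregionalisation
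\begin{equation}\label{lmc}
Y(x)=\sum_q\beta_qZ_q(x),\qquad \beta_q\in\R^{L+1},\quad\sum_q|\beta_q|^2<\infty,
\end{equation}
where the $Z_q$ are independent unit-variance Mat\'ern fields with parameters in these ranges. The number of fields and the vectors $\beta_q$ are arbitrary. This covers the model of \cite{EG}, autoregressive models with constant coefficients, and the models of \cite{TWY,Oates} with Mat\'ern correlation in the inputs.

\subsection{Designs and the optimal use of a budget}

A design is a finite set $D\subset\Omega\times\{1,\dots,L\}$ of runs, and $\cost(D)=\sum_{(x,l)\in D}t_l$. Its prediction variance and the optimal risk for a budget $T$ are
\[
V_D(x)=\Var\bigl(y_0(x)\mid y_l(x'),\ (x',l)\in D\bigr),\qquad
\cE(T)=\inf_{\cost(D)\le T}\int_\Omega V_D(x)\,dx .
\]
The variance $V_D(x)$ is the least mean squared error of a linear predictor from the runs in $D$. It is attained by co-kriging.

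Sequential designs cannot improve on $\cE(T)$. If each run is chosen from the earlier outputs and independent randomness, the conditional law of $Y$ is the same as if the realised design had been fixed beforehand. Hence every method that spends at most $T$ has expected squared $L^2$ error at least $\cE(T)$.

Below, $C\ge2$ and $c>0$ denote constants that depend only on $d,s,\nu_0,A$ and may change from line to line.

\section{A universal nested design}\label{design}

\subsection{Construction and main result}

The design cuts the binary expansion of an input into $J$ blocks. The leading bits of each block are free, and the remaining significant bits are charged. Cheaper simulators are run at inputs with more charged bits.

\begin{description}
\item[Require:] The dimension $d$, the bounds $s$ and $N$, the costs $t_l$, and a budget $T\in[1,N]$.
\item[Step 1] Let $m$ be the least power of two with $m\ge\max(4,s)$. With $n=\log_2N$, set
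\[
b=\max\bigl\{12,\lceil\sqrt{n\log_2n}\,\rceil\bigr\},\quad B=2^b,\quad M=mB,\quad J=\lceil2n/b\rceil,\quad\kappa=2^{(2d+3)J}.
\]
\item[Step 2] Let $\cA=\{0,\dots,B-1\}^d$ and $\cR=\{0,\dots,m-1\}^d$. Every point of the grid $M^{-J}\Z^d\cap[0,1)^d$ has a unique expansion
\[
x(a,r)=\sum_{j=1}^J(a_j+Br_j)M^{-j},\qquad a\in\cA^J,\ r\in\cR^J .
\]
\item[Step 3] Give a letter of $\cA$ the weight $\pi=2^{dk}$, where $k\ge0$ is the least integer such that the letter lies in $\{0,\dots,2^k-1\}^d$. The weight of a word is the product of the weights of its letters. Define
\[
H(\tau)=\{(a,l)\in\cA^J\times\{1,\dots,L\}:\ t_l\,\pi(a)\le\tau\}.
\]
\item[Output:] The design $D_T=\{(x(a,r),l):(a,l)\in H(\kappa T),\ r\in\cR^J\}$.
\end{description}

The design is nested: wherever a simulator is run, so are all cheaper ones. Non-zero digits may occur in any block, so the design contains clusters at every scale.

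\begin{thm}\label{main}
There is a constant $C_0$, depending only on $d,s,\nu_0,A$, with the following property. Let $N\ge16$, $1\le T\le N$ and
\[
\Lambda=\exp\bigl(C_0\sqrt{\log N\,\log\log N}\bigr).
\]
Then $\cost(D_T)\le L\Lambda T$, and every model satisfying Condition~\ref{cond} has
\[
\sup_{x\in\Omega}V_{D_T}(x)\le\Lambda\,\cE(T).
\]
\end{thm}

In particular, if $L=T^{o(1)}$ and the correlation lengths in \eqref{lmc} are bounded below by a fixed power of $1/T$, then both factors are $T^{o(1)}$. The design does not depend on which linear combination of the outputs is the target.

\begin{remark}
There is also a deterministic version, in the reproducing kernel Hilbert space (RKHS) setting of \cite{EG}. On the unit ball of the RKHS of $Y$, the worst-case error of co-kriging at $x$ is $V_D(x)^{1/2}$. A deterministic sequential method cannot distinguish the functions that vanish on the design it chooses for the zero function. With budget $T$, its worst-case uniform error is therefore at least $\cE(T)^{1/2}$. Co-kriging on $D_T$ is within a factor $\Lambda^{1/2}$ of this bound.
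\end{remark}

\subsection{A Gaussian process on a tree}

Regard the words of length at most $J$ over $\cA$ as the nodes of a rooted tree. Let $e_1$ be the first unit vector, and put
\[
S_j=S(M^je_1),\qquad\Gamma_j=M^{jd}S_j .
\]
Attach independent vectors $\xi_u\sim\mathcal N(0,\Gamma_j)$ to the nodes $u\in\cA^j$, $1\le j\le J$, and define on the leaves
\[
G(a)=\sum_{j=1}^J\xi_{a_1\cdots a_j},\qquad a\in\cA^J .
\]
A \emph{tree design} is a set $F\subset\cA^J\times\{1,\dots,L\}$. The run $(a,l)$ costs $t_l$ and reveals $G_l(a)$. Let $v_F(a)$ be the conditional variance of $G_0(a)$ given these runs, and let $\bar v_F$ be its average over the leaves. The \emph{lift} of $F$ is the design
\[
F^\uparrow=\{(x(a,r),l):(a,l)\in F,\ r\in\cR^J\}.
\]
Thus $D_T=H(\kappa T)^\uparrow$. The next two lemmas transfer designs between $\Omega$ and the tree. Both assume Condition~\ref{cond}. They are proved in Appendices~\ref{appdown} and~\ref{appup}.

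\begin{lem}\label{down}
For every design $D$ there is a tree design $F$ with
\[
\cost(F)\le2^{dJ}\cost(D),\qquad\bar v_F\le C^J\int_\Omega V_D(x)\,dx .
\]
\end{lem}

\begin{lem}\label{up}
For every tree design $F$,
\[
\sup_{x\in\Omega}V_{F^\uparrow}(x)\le C^JM^{4s}\Bigl(\max_av_F(a)+(\Gamma_J)_{00}\Bigr).
\]
\end{lem}

The losses $C^J$ and $M^{4s}$ do not depend on $L$ or on the matrices $\Gamma_j$. This is what allows arbitrary cancellations between levels.

\subsection{Error analysis}

The law of $G$ is unchanged if we relabel the children of any node. We use this freedom to move an arbitrary tree design into $H(\kappa T)$. We will need the inequality
\begin{equation}\label{small}
\kappa T<B^{dJ},
\end{equation}
which holds because $\kappa\le2^{5dJ}<B^{dJ/2}$ and $T\le N\le B^{J/2}$.

\begin{lem}\label{sort}
If $F$ is a tree design with $\cost(F)\le2^{dJ}T$, then
\[
\max_av_{H(\kappa T)}(a)\le(J+2)\bar v_F\qquad\text{and}\qquad(\Gamma_J)_{00}\le(J+2)\bar v_F .
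\]
\end{lem}

\begin{proof}
Let $\gamma(u)$ be the total cost of the runs of $F$ at the leaves that start with $u$. For a uniformly random leaf $a$, the mean of $\gamma(a_1\cdots a_j)$ is $B^{-dj}\cost(F)$. Markov's inequality, applied to these $J$ quantities and to $v_F(a)$, gives a leaf $a^*$ with
\[
v_F(a^*)\le(J+2)\bar v_F,\qquad\gamma(a_1^*\cdots a_j^*)\le(J+2)2^{dJ}T\,B^{-dj}\quad(0\le j\le J).
\]
Since $(J+2)2^{dJ}\le\kappa$, \eqref{small} gives $\gamma(a^*)<1$, so $F$ has no run at $a^*$. The term $\xi_{a^*}$ is then independent of the data and of the other terms of $G(a^*)$. Hence $(\Gamma_J)_{00}\le v_F(a^*)$, which proves the second claim.

List the letters in order of non-decreasing weight. The $i$th letter has weight at most $2^di$, because a letter of weight $2^{dk}$, $k\ge1$, is preceded by at least $2^{d(k-1)}$ letters. Fix any leaf $a'$ and relabel the tree as follows. The nodes on the path to $a^*$ receive the letters of $a'$. At every node, the children not on this path are sorted by non-increasing $\gamma$ and receive the unused letters in the listed order. The $i$th such child carries at most a fraction $1/i$ of the cost of its parent. It receives the $i$th or the $(i+1)$th letter, whose weight is at most $2^{d+1}i$.

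Consider a run $(a,l)\in F$. Suppose that $a$ shares exactly $j<J$ initial letters with $a^*$, and let $i_{j+1},\dots,i_J$ be the ranks of its remaining steps. Then
\[
t_l\le\gamma(a)\le\frac{(J+2)2^{dJ}T\,B^{-dj}}{i_{j+1}\cdots i_J}.
\]
The relabelled leaf has weight at most $B^{dj}2^{(d+1)J}i_{j+1}\cdots i_J$. The product of the two bounds is at most $\kappa T$. So the relabelling sends $F$ into $H(\kappa T)$ and $a^*$ to $a'$, and $v_{H(\kappa T)}(a')\le v_F(a^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
At most $2^{dk}$ letters have weight $2^{dk}$, and $0\le k\le b$. Hence $\sum_{a\in\cA^J}1/\pi(a)\le(b+1)^J$. Since $t_l\le\tau/\pi(a)$ on $H(\tau)$,
\begin{equation}\label{costH}
\cost\bigl(H(\tau)^\uparrow\bigr)\le L\tau\,m^{dJ}(b+1)^J .
\end{equation}
Let $D$ be any design of cost at most $T$. Lemmas~\ref{down}, \ref{sort} and~\ref{up}, in this order, give
\[
\sup_xV_{D_T}(x)\le C^JM^{4s}\int_\Omega V_D(x)\,dx .
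\]
Take the infimum over $D$. By the choice of $b$ and $J$, the logarithms of $(C(b+1))^J$ and of $M^{4s}$ are both $O(\sqrt{\log N\log\log N})$.
\end{proof}

\section{Computing the optimal accuracy before any run}\label{compute}

It is useful to know in advance what accuracy a budget can buy. The symmetry of $H(\kappa T)$ reduces this question to a recursion on matrices of order $L+1$.

Let $n_0=1$ and $n_i=2^{di}-2^{d(i-1)}$, so that $n_i$ letters have weight $2^{di}$. Let $R_k$ be the matrix that selects the coordinates $l\ge1$ with $t_l2^{dk}\le\kappa T$. For $0\le k\le Jb$, put
\[
I_{J,k}=R_k^\top(R_k\Gamma_JR_k^\top)^+R_k ,
\]
where $+$ denotes the pseudo-inverse and $I_{J,k}=0$ if no coordinate is selected. For $j=J-1,\dots,1$ and $0\le k\le jb$, put
\[
W_{j,k}=\sum_{i=0}^bn_iI_{j+1,k+i},\qquad I_{j,k}=(\Id+W_{j,k}\Gamma_j)^{-1}W_{j,k}.
\]
Finally, starting from $\Sigma_0=0$, put for $j=1,\dots,J-1$
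\[
\Sigma_j=\bigl[\Id+(\Sigma_{j-1}+\Gamma_j)(W_{j,jb}-I_{j+1,(j+1)b})\bigr]^{-1}(\Sigma_{j-1}+\Gamma_j),
\]
and let $v_T=(\Sigma_{J-1}+\Gamma_J)_{00}$. This takes $O((\log N)^2)$ matrix operations and involves no optimisation.

\begin{thm}\label{rec}
Under the assumptions of Theorem~\ref{main}, and for a suitable $C_0$,
\[
\Lambda^{-1}\cE(L\Lambda T)\le v_T\le\Lambda\,\cE(T).
\]
\end{thm}

\begin{proof}
Let $z$ be the last letter in the list used in Lemma~\ref{sort}, and let $a^\dagger=z\cdots z$. Then $\pi(a^\dagger)=B^{dJ}$, so by \eqref{small} there is no run of $H(\kappa T)$ at $a^\dagger$. We claim that $v_T=v_{H(\kappa T)}(a^\dagger)$.

Take a node of depth $j$ and weight $2^{dk}$, and let $\theta$ be the sum of the $\xi$'s at its strict ancestors. By (S1) and (S2), all the $\Gamma_j$ have the same range, and $\theta$ lies in it. The runs below the node have a Gaussian likelihood for $\theta$ whose information matrix is $I_{j,k}$. At a leaf this is the definition. At an inner node $u$, the subtrees of the children are independent given $\theta+\xi_u$, so their information adds up to $W_{j,k}$. Integrating out $\xi_u$ gives the stated formula.

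Now descend the path to $a^\dagger$. By induction, $\Sigma_j$ is the conditional covariance of the sum of the first $j$ terms of $G(a^\dagger)$, given the runs that are not below the path node of depth $j+1$. Indeed, step $j$ adds a term with covariance $\Gamma_j$, and then conditions on the subtrees of the children that leave the path. This proves the claim. In particular, $v_T\ge(\Gamma_J)_{00}$.

The upper bound now follows from Lemmas~\ref{down} and~\ref{sort}. For the lower bound, fix a leaf $a$. At each depth $j$, send $z$ to $a_j$ and send the other letters, in order, to the remaining letters. Each of these moves by at most one place in the list, so no weight is multiplied by more than $2^d$. This relabelling sends $a^\dagger$ to $a$ and $H(\kappa T)$ into $H(2^{dJ}\kappa T)$. Therefore $\max_av_{H(2^{dJ}\kappa T)}(a)\le v_T$. Lemma~\ref{up} and \eqref{costH} complete the proof.
\end{proof}

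\section{Examples: the limits of space-filling and one-shot designs}\label{examples}

\subsection{Example 1: two simulators with errors at different scales}

Let $y_0$ be a unit-variance Mat\'ern field with correlation length $1$ and smoothness $\nu>3d/2$. For an integer $Q\ge2$, let
\begin{equation}\label{ex1}
y_2=y_0+Q^{-1}Z_2,\qquad y_1=y_2+Q^{-1/2}Z_1,\qquad t_1=1,\quad t_2=Q .
\end{equation}
Here $Z_1$ and $Z_2$ have unit variance and exponential kernels with correlation lengths $Q^{-2}$ and $Q^{-5}$. The fields $y_0,Z_1,Z_2$ are independent. Both simulators are accurate. The expensive one has the smaller error, and that error varies on the finer scale.

Call a design \emph{$\sigma$-dispersed}, for $\sigma\ge1$, if every half-open cube of side $1/|X_1|$ contains at most $\sigma$ points of the set $X_1$ where $y_1$ is run. This is a weak form of space-filling. Every Latin hypercube is $2$-dispersed, and quasi-uniform designs are $\sigma$-dispersed with $\sigma$ bounded. The runs of $y_2$ are unrestricted.

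\begin{thm}\label{sf}
In model \eqref{ex1} the following hold, with constants depending only on $d$ and $\nu$.
\begin{enumerate}
\item Some design of cost at most $CQ^{1+3d/(2\nu)}$ has $\sup_xV_D(x)\le CQ^{-3}$.
\item Every $\sigma$-dispersed design of cost at most $T\in[1,Q^2]$ has $\inf_xV_D(x)\ge c/(\sigma QT)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{appsf}. To match the accuracy in part 1, a dispersed design needs a budget of order $Q^2/\sigma$. For large $\nu$ and bounded $\sigma$, this is nearly the square of the budget in part 1. The model satisfies Condition~\ref{cond} with $N=\max(16,Q^5)$, $\nu_0=1/2$ and $s\ge\nu+d/2$. The universal design therefore reaches variance $Q^{-3+o(1)}$ at cost $Q^{1+3d/(2\nu)+o(1)}$.

The mechanism is simple. A pair of runs at one input reveals $Z_1$ there, and hence approximately in a small neighbourhood. Inside that neighbourhood the cheap simulator is as good as the expensive one. A cluster of cheap runs can then average out $Z_2$. A dispersed design puts too few runs in these neighbourhoods.

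\subsection{Example 2: the price of not knowing the covariance}

With more simulators, such clusters can be needed inside one another, at scales that depend on the model. One design cannot provide all the combinations cheaply.

\begin{thm}\label{price}
There is $c_0=c_0(d)>0$ such that the following holds for all sufficiently large $N$, with $\Lambda_-=\exp(c_0\sqrt{\log N})$. There are $L=O(\sqrt{\log N})$ costs, a budget $T\le N$, and a finite family of models \eqref{lmc} with exponential kernels and correlation lengths in $[1/N,1]$, such that every design $D$ of cost at most $L\Lambda_-T$ satisfies
\[
\int_\Omega V_D(x)\,dx\ge\Lambda_-\,\cE(T)
\]
for at least half of the models in the family.
\end{thm}

The proof is in Appendix~\ref{appprice}. By averaging over the family, a randomised one-shot design also loses a factor $\Lambda_-/2$ in expectation on some model. These models satisfy Condition~\ref{cond} whenever $\nu_0\le1/2$ and $s\ge(d+1)/2$. For such parameters, the best possible factor in Theorem~\ref{main} is therefore $\exp((\log N)^{1/2+o(1)})$. In particular, no power of $\log N$ suffices.

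\section{Conclusions}

For stationary Mat\'ern models in the stated parameter ranges, a nearly optimal multi-fidelity design can be written down without knowing how the simulators are correlated. Sequential selection, non-nested runs and knowledge of the covariance together gain at most subpolynomial factors over it, apart from the factor $L$ in cost. Space-filling, on the other hand, can lose a power of the budget.

These results have limits. The design does not use the covariance, but the predictor does, and we have not analysed its estimation. The constants depend strongly on the dimension, so the construction identifies the structure of good designs and is not tuned for small budgets. Squared exponential kernels and non-stationary models are not covered. It remains open whether the factor $\sqrt{\log\log N}$ in the exponent can be removed, and whether a sequential method that learns the covariance can avoid the loss in Theorem~\ref{price}.

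\appendix

\section{Proof of Lemma~\ref{down}}\label{appdown}

We build from $G$ a smooth field whose covariance is dominated by a multiple of that of $Y$, and apply the co-kriging weights of $D$ to it.

\paragraph{A smooth field.}
Fix smooth functions $\varphi,\chi:\R^d\to[0,1]$ with compact support in $(-\frac14,\frac54)^d$, such that $\sum_{k\in\Z^d}\varphi(x-k)=1$ for all $x$, and $\chi=1$ on $\Omega$. Then $\varphi=1$ on $[\frac14,\frac34]^d$. For a letter $a$ and a word $u\in\cA^j$, define
\[
\psi_a(x)=\sum_{k\in a+B\Z^d}\varphi(x-k),\qquad\Psi_u(x)=\chi(x)\prod_{i=1}^j\psi_{u_i}(M^ix).
\]
Since $\sum_a\psi_a=1$, we have $\sum_a\Psi_{ua}=\Psi_u$. Therefore
\[
\tilde Y(x):=\sum_{a\in\cA^J}\Psi_a(x)G(a)=\sum_{j=1}^J\sum_{u\in\cA^j}\Psi_u(x)\,\xi_u .
\]
The functions $\Psi_u$, $u\in\cA^j$, have three properties.
\begin{enumerate}
\item Each point lies in at most $2^{dj}$ of their supports.
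\item For $|\beta|\le s$, Leibniz's rule gives $|\partial^\beta\Psi_u|\le C(1+M+\dots+M^j)^{|\beta|}\le CM^{j|\beta|}$.
\item Each support has volume at most $C^JM^{-jd}$.
\end{enumerate}
To see the third, let $x$ be in the support of $\Psi_u$. There are $k_0=0$ and $k_i\in u_i+B\Z^d$ with $M^ix-k_i\in(-\frac14,\frac54)^d$ for $0\le i\le j$. Hence $k_i-Mk_{i-1}\in[-M,2M)^d$, which leaves at most $(3m)^d$ choices of $k_i$ given $k_{i-1}$. So the support is covered by $(3m)^{dj}$ cubes of side $\frac32M^{-j}$.

\paragraph{Comparison of covariances.}
Let $f=\sum_{u\in\cA^j}c_u\Psi_u$ with real $c_u$. The three properties and Plancherel's theorem give
\[
\int|\hat f|^2(1+M^{-2j}|\omega|^2)^sd\omega\le C\sum_{|\beta|\le s}M^{-2j|\beta|}\|\partial^\beta f\|_{L^2}^2\le C^JM^{-jd}\sum_uc_u^2 .
\]
Let $\mu$ be a finitely supported real measure. Bound $\mu(f)$ by Fourier inversion and the Cauchy--Schwarz inequality, and take the supremum over $\sum_u c_u^2=1$. This gives
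\[
\sum_{u\in\cA^j}\mu(\Psi_u)^2\le C^JM^{-jd}\int|\hat\mu|^2(1+M^{-2j}|\omega|^2)^{-s}d\omega .
\]
Next, $(1+M^{-2j}|\omega|^2)^{-s}S_j\preceq A\,S(\omega)$. For $|\omega|\le M^j$ this follows from (S1). For $|\omega|\ge M^j$ it follows from (S2), since $\langle\omega\rangle^2/(1+M^{2j})\le1+M^{-2j}|\omega|^2$.

For a vector-valued $w$, apply the bound on $\mu$ to each coordinate of $S_j^{1/2}w$ and sum over $j$. We obtain
\begin{equation}\label{dom1}
\Var w(\tilde Y)=\sum_{j=1}^JM^{jd}\sum_{u\in\cA^j}\bigl|S_j^{1/2}w(\Psi_u)\bigr|^2\le C^J\Var w(Y),
\end{equation}
where $w(\Psi_u)=\sum_xw_x\Psi_u(x)$.

\paragraph{The tree design.}
Let $F$ consist of the pairs $(a,l)$ such that $\Psi_a(x)\ne0$ for some $(x,l)\in D$. By the first property, $\cost(F)\le2^{dJ}\cost(D)$. The runs of $F$ determine $\tilde Y_l(x)$ linearly for every $(x,l)\in D$. By \eqref{dom1}, the co-kriging weights of $D$ predict $\tilde Y_0(x)$ from these values with mean squared error at most $C^JV_D(x)$.

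Expand $x\in[0,1)^d$ as $\sum_{j\ge1}(a_j(x)+Br_j(x))M^{-j}$. For a leaf $a$, let $\Omega_a$ be the set where $a_j(x)=a_j$ for $j\le J$, and $r_j(x)\in[\frac m4,\frac{3m}4)^d$ for $2\le j\le J+1$. These sets are disjoint, and each has volume $(2B)^{-dJ}$. On $\Omega_a$, for each $1\le j\le J$, the fractional part of $M^jx$ lies in $[\frac14,\frac34)^d$ and its integer part is congruent to $a_j$ modulo $B$. Hence $\tilde Y(x)=G(a)$ there, and $v_F(a)\le C^JV_D(x)$ for every $x\in\Omega_a$. Integrating over $\Omega_a$ and summing over $a$ proves the lemma. \qed

\section{Proof of Lemma~\ref{up}}\label{appup}

We transform the values of $Y$ on the grid into $m^{dJ}$ processes on the tree. The covariance of each is dominated by a multiple of that of $G$.

\paragraph{The transformation.}
For a letter $a$ and $r\in\cR$, let $z_r(a)=(a+Br)/M\in[0,1)^d$. Then $x(a,r)=\sum_jM^{1-j}z_{r_j}(a_j)$. The matrix $(z_r(a)^\alpha)_{r,\alpha\in\cR}$ is a Kronecker product of Vandermonde matrices with nodes in $[0,1]$ spaced by $1/m$. Its inverse $(U_{\alpha r}(a))$ therefore has entries bounded by $C$. For $\alpha\in\cR^J$ and $a\in\cA^J$, put
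\[
g_\alpha(a)=\sum_{r\in\cR^J}\prod_{j=1}^JU_{\alpha_jr_j}(a_j)\;Y(x(a,r)).
\]
The inverse transformation is
\begin{equation}\label{inv}
Y(x(a,r))=\sum_{\alpha\in\cR^J}\prod_{j=1}^Jz_{r_j}(a_j)^{\alpha_j}\;g_\alpha(a).
\end{equation}
We claim that, for every $\alpha$ and all vectors $c_a\in\R^{L+1}$,
\begin{equation}\label{dom2}
\Var\sum_ac_a^\top g_\alpha(a)\le C^JM^{4s}\,\Var\sum_ac_a^\top G(a).
\end{equation}

\paragraph{Proof of \eqref{dom2}.}
For a word $u$, let $c_u$ be the sum of $c_a$ over the leaves that start with $u$. The variance on the right is $\sum_{j=1}^JM^{jd}q_j$, where $q_j=\sum_{u\in\cA^j}c_u^\top S_jc_u$.

For a letter $a$, define
\[
p_{j,a}(\omega)=\sum_{r\in\cR}U_{\alpha_jr}(a)\exp\bigl(\mathrm iM^{1-j}\omega\cdot z_r(a)\bigr).
\]
The moments $\sum_rU_{\alpha_jr}(a)z_r(a)^\beta$ do not depend on $a$ when $|\beta|<m$. Taylor's theorem thus gives
\begin{equation}\label{taylor}
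|p_{j,a}(\omega)|\le C,\qquad|p_{j,a}(\omega)-p_{j,0}(\omega)|\le C(M^{1-j}|\omega|)^m .
\end{equation}
For any vectors $h_u$, $u\in\cA^i$, the function $\sum_uh_u\prod_{k\le i}p_{k,u_k}$ is a trigonometric polynomial with frequencies in $M^{-i}\Z^d$. Different words contribute disjoint sets of frequencies. By Parseval's identity, on every axis-parallel cube $\mathcal Q$ of side $2\pi M^i$,
\begin{equation}\label{pars}
\int_{\mathcal Q}\Bigl|\sum_{u\in\cA^i}h_u\prod_{k\le i}p_{k,u_k}\Bigr|^2d\omega\le C^JM^{id}\sum_u|h_u|^2 .
\end{equation}

Now set
\[
f_i=\sum_{u\in\cA^i}c_u\prod_{k\le i}p_{k,u_k}\prod_{k>i}p_{k,0}.
\]
The left side of \eqref{dom2} is $\int f_J^*Sf_J\,d\omega$. Split the frequencies into the bands $\mathcal B_1=\{|\omega|<M\}$ and $\mathcal B_j=\{M^{j-1}\le|\omega|<M^j\}$, $2\le j\le J$, and the tail $\{|\omega|\ge M^J\}$. By (S2),
\begin{equation}\label{band}
S(\omega)\preceq CM^{2s(i-j+1)}S_i\qquad(\omega\in\mathcal B_j,\ i\ge j).
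\end{equation}
On $\mathcal B_j$, write $f_J=f_j+\sum_{i>j}(f_i-f_{i-1})$. By \eqref{band} and \eqref{pars},
\[
\int_{\mathcal B_j}f_j^*Sf_j\,d\omega\le C^JM^{2s}M^{jd}q_j .
\]
For $i>j$ we have
\[
f_i-f_{i-1}=\Bigl(\prod_{k>i}p_{k,0}\Bigr)\sum_{a\in\cA}(p_{i,a}-p_{i,0})\sum_{u\in\cA^{i-1}}c_{ua}\prod_{k<i}p_{k,u_k}.
\]
Apply \eqref{band}, the Cauchy--Schwarz inequality over the $B^d$ letters $a$, and \eqref{taylor}. Then apply \eqref{pars} at depth $i-1$, on a cube containing $\mathcal B_j$. Since $m\ge s$ and $B\le M$,
\begin{align*}
\int_{\mathcal B_j}(f_i-f_{i-1})^*S(f_i-f_{i-1})\,d\omega
&\le C^JM^{2s(i-j+1)}\,B^d\,M^{-2m(i-1-j)}\,M^{(i-1)d}q_i\\
&\le C^JM^{4s}M^{id}q_i .
\end{align*}
Since $M^J\ge N$, (S3) gives $S(\omega)\preceq A(|\omega|/M^J)^{-d-2\nu_0}S_J$ on the tail. Tile the tail by cubes of side $2\pi M^J$. The suprema of the decay factor over these pieces have sum at most $C$. By \eqref{pars}, the tail contributes at most $C^JM^{Jd}q_J$. Summing all these bounds, and absorbing powers of $J$ into $C^J$, proves \eqref{dom2}.

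\paragraph{Prediction.}
The runs of $F^\uparrow$ determine the $l$th coordinate of $g_\alpha(a)$ linearly whenever $(a,l)\in F$. Apply to $g_\alpha$ the weights that optimally predict $G_0(a)$ from $F$. By \eqref{dom2}, they predict the $0$th coordinate of $g_\alpha(a)$ with mean squared error at most $C^JM^{4s}v_F(a)$. The sum \eqref{inv} has $m^{dJ}$ terms, with coefficients in $[0,1]$. Hence
\[
V_{F^\uparrow}(x(a,r))\le C^JM^{4s}v_F(a).
\]

Any $x\in\Omega$ lies in a closed cube $x'+[0,M^{1-J}]^d\subset\Omega$ with $x'\in M^{1-J}\Z^d$. Interpolate $y_0$ by a tensor polynomial at the grid points $x'+M^{1-J}r/m$, $r\in\cR$. The interpolation weights at $x$ are bounded by $C$. The error functional $\mu$ annihilates polynomials of degree less than $m$, so $|\hat\mu(\omega)|\le C\min(1,M^{1-J}|\omega|)^s$. By (S2), $|\hat\mu|^2S\preceq CM^{2s}S_J$ for $|\omega|\le M^J$. Using (S3) for larger $|\omega|$, we get $\Var\mu(y_0)\le CM^{2s}(\Gamma_J)_{00}$. Replacing the $m^d$ grid values by their predictions completes the proof. \qed

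\section{Proof of Theorem~\ref{sf}}\label{appsf}

\paragraph{Tools for the lower bounds.}
We use the standard method of functions that vanish on the design (see, e.g., \cite{Ritter}). In model \eqref{lmc}, take $h_q$ in the RKHS of $Z_q$, and suppose that the $l$th coordinate of $h=\sum_q\beta_qh_q$ vanishes at $x'$ for every $(x',l)\in D$. The co-kriging error functional at $x$, applied to $h$, then equals the target coordinate $h^{(0)}(x)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{fool}
V_D(x)\ge h^{(0)}(x)^2\Big/\sum_q\|h_q\|^2 .
\end{equation}

A \emph{$\rho$-cell} is a half-open cube of the grid $\rho\Z^d$. Say that $h$ is \emph{smooth at scale $\rho$} if $|\partial^\beta h|\le C\rho^{-|\beta|}$ for $|\beta|\le d+1$. Suppose that $h$ is smooth at scale $\rho\le\lambda$ and supported in $n$ $\rho$-cells. Its RKHS norm for the unit-variance exponential kernel of length $\lambda$ satisfies
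\begin{equation}\label{norm}
\|h\|^2\le C\lambda^{-d}\int|\hat h|^2(1+\lambda^2|\omega|^2)^{(d+1)/2}d\omega\le Cn\lambda/\rho .
\end{equation}
The last step uses $1+\lambda^2|\omega|^2\le(\lambda/\rho)^2(1+\rho^2|\omega|^2)$ and Plancherel's theorem.

For a finite set $X$, let $\chi_{X,\rho}$ be the sum of those functions $\varphi(\cdot/\rho-k)$, $k\in\Z^d$, that do not vanish identically on $X$. It takes values in $[0,1]$, equals $1$ on $X$, and is smooth at scale $\rho$. It is supported in at most $5^d$ $\rho$-cells for each $\rho$-cell that meets $X$.

\paragraph{Part 1.}
Let $\delta=Q^{-5}$. For an anchor $x\in\Omega$, run $y_2$ at $x$, and run $y_1$ at $x\pm i\delta e_1$ for $0\le i<Q$, with the sign chosen to stay in $\Omega$. This costs $2Q$. If $\mu$ is the uniform measure on the cluster, then
\[
y_2(x)-y_1(x)+\mu(y_1)-y_0(x)=(\mu-\delta_x)(y_0)+Q^{-1}\mu(Z_2)+Q^{-1/2}(\mu-\delta_x)(Z_1).
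\]
The cluster has length at most $Q^{-4}$, so the first term has variance at most $CQ^{-4}$. The second has variance at most $Q^{-3}\sum_{i\in\Z}e^{-|i|}\le3Q^{-3}$. The third has variance at most $Q^{-1}\cdot2Q^{-4}/Q^{-2}=2Q^{-3}$.

Divide $\Omega$ into cubes of side $\eta=1/\lceil Q^{3/(2\nu)}\rceil$. Fix an integer $m'>\nu$, place a regular tensor grid of $m'$ anchors per coordinate in each cube, and interpolate their estimates by a tensor polynomial. The weights are bounded, and the interpolation error for $y_0$ has variance at most
\[
C\int\min(1,\eta|\omega|)^{2m'}\langle\omega\rangle^{-2\nu-d}d\omega\le C\eta^{2\nu}\le CQ^{-3}.
\]
The total cost is at most $CQ\eta^{-d}$.

\paragraph{Part 2.}
Let $X_1,X_2$ be the inputs of the two levels, so that $|X_1|\le T$ and $|X_2|\le T/Q$. Put
\[
\rho=Q^{-2},\qquad g=\chi_{X_2,\rho},\qquad X'=X_2\cup\{x\in X_1:g(x)\ne0\}.
\]
Since $|X_1|\le1/\rho$, each $\rho$-cell contains at most $\sigma$ points of $X_1$. Hence $|X'|\le C\sigma T/Q$. In \eqref{fool}, assign to $y_0$, $Z_1$ and $Z_2$ the functions
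\[
h_0=\chi,\qquad h_1=-Q^{1/2}(1-g)\chi_{X_1,\rho},\qquad h_2=-Q\,g\,\chi_{X',\delta}.
\]
At a point of $X_2$, the value of the second simulator is $1-1=0$. At a point of $X_1$, the value of the first is $1-g-(1-g)=0$. By \eqref{norm}, the squared norms add up to at most $C(1+Q|X_1|+Q^2|X'|)\le C\sigma QT$. Since $h_0=1$ on $\Omega$, \eqref{fool} gives the claim. \qed

\section{Proof of Theorem~\ref{price}}\label{appprice}

\paragraph{The models.}
Let $K$ be the largest integer with $2^{10K(K+1)}\le N$. Set
\[
Q=4^K,\qquad p=\lfloor2^{K/(d+3)}\rfloor,\qquad\rho_k=Q^{-5k},\qquad T=(K+1)p^dQ^K .
\]
Then $\rho_{K+1}\ge1/N$, and $T\le N$ for large $N$. There are $L=K+1$ simulators $f_0,\dots,f_K$, and a run of $f_i$ costs $Q^{K-i}$.

The models are indexed by $\theta\in\{0,1\}^K$, with the convention $\theta_{K+1}=0$. Take independent unit-variance fields $Z_0,\dots,Z_{K+1}$ with exponential kernels. Let $y_0=Z_0$, with correlation length $1$, and
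\[
f_i=y_0+\sum_{k:\,\theta_k=0}\sigma_kZ_k+\sum_{k\le i:\,\theta_k=1}\sigma_kZ_k .
\]
If $\theta_k=0$, then $Z_k$ has correlation length $\rho_k$ and $\sigma_k^2=Q^{\min(k,K)}/p$. If $\theta_k=1$, then $Z_k$ has correlation length $1$ and $\sigma_k^2=Q^{k+1}/(p\rho_k)$.

\paragraph{A good design for known $\theta$.}
For $1\le k\le K$, let $\delta_k=\rho_k$ if $\theta_k=0$, and $\delta_k=Q^{-3}\rho_k$ otherwise. Then $\delta_{k+1}\le Q^{-2}\delta_k$. Divide $\Omega$ into $p^d$ equal cubes. In the cube with lower corner $x$, let $\mu_i$ be the uniform measure on the $Q^i$ points
\[
x+\sum_{k=1}^ij_k\delta_ke_1,\qquad0\le j_k<Q .
\]
These points lie in the cube, and for $i\ge1$ they are $\delta_i$-separated. Run $f_i$ on the support of $\mu_i$, which contains that of $\mu_{i-1}$. The total cost is $T$. Throughout the cube, predict $y_0$ by
\[
\mu_0(f_0)+\sum_{i=1}^K(\mu_i-\mu_{i-1})(f_i)
=\mu_K(y_0)+\sum_{k:\,\theta_k=0}\sigma_k\mu_K(Z_k)+\sum_{k:\,\theta_k=1}\sigma_k(\mu_K-\mu_{k-1})(Z_k).
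\]
The terms on the right are independent. The first differs from $y_0$ at any point of the cube by a variable with variance at most $C/p$.

If $\theta_k=0$, then $\mu_K$ is an average of translates of $\mu_{\min(k,K)}$, whose atoms lie on a line and are $\rho_k$-separated. The $k$th term therefore has variance at most $3\sigma_k^2Q^{-\min(k,K)}=3/p$.

If $\theta_k=1$, then $\mu_K$ is an average of translates of $\mu_{k-1}$ by amounts less than $Q\delta_k$. For each such translate, the difference from $\mu_{k-1}$ averages $Q^{k-1}$ increments of $Z_k$ over disjoint intervals of a line. Each increment has variance at most $2Q\delta_k$. Distinct increments have non-positive covariance, since for $x_1\le x_2\le x_3\le x_4$ it equals $(e^{x_2}-e^{x_1})(e^{-x_4}-e^{-x_3})$. The $k$th term thus has variance at most $2\sigma_k^2Q\delta_k/Q^{k-1}=2/p$.

Consequently, $\cE(T)\le CK/p$ for every $\theta$.

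\paragraph{Any fixed design fails for half of the models.}
Let $\cost(D)\le LpT=nQ^K$, where $n=(K+1)^2p^{d+1}$. Let $X_i$ be the set of inputs at which at least one of $f_0,\dots,f_i$ is run. Then $|X_i|\le nQ^i$.

Call $x\in X_K$ \emph{$k$-crowded} if its $\rho_k$-cell contains more than $Q^{K-k+1/2}$ points of $X_K$. The set $X^{(k)}$ of such points meets at most $nQ^{k-1/2}$ $\rho_k$-cells. The \emph{type} of $x$ is the vector in $\{0,1\}^K$ whose $k$th entry is $1$ exactly when $x$ is $k$-crowded. Since $2^K=Q^{1/2}$, at least half of all $\theta$ are the type of at most $2nQ^{K-1/2}$ points. Fix such a $\theta$.

Let $P_0=\chi$. For $1\le k\le K$, let $P_k=P_{k-1}g_k$, where
\[
g_k=1-\chi_{X^{(k)},\rho_k}\quad\text{if }\theta_k=0,\qquad\qquad g_k=\chi_{X_{k-1},\rho_k}\quad\text{if }\theta_k=1 .
\]
Let $X'=\{x\in X_K:P_K(x)\ne0\}$, and consider $x\in X'$ whose type is not $\theta$. It cannot be $k$-crowded for an index with $\theta_k=0$, since then $g_k(x)=0$. So there is $k$ with $\theta_k=1$ for which $x$ is not $k$-crowded. Also, $x$ lies in one of the at most $5^dnQ^{k-1}$ cells supporting $g_k$. For each $k$ there are thus at most $5^dnQ^{K-1/2}$ such points. It follows that
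\[
|X'|\le CKnQ^{K-1/2}.
\]
Put $P_{K+1}=P_K(1-\chi_{X',\rho_{K+1}})$. This function vanishes on $X_K$.

In \eqref{fool}, assign $h_0=P_0$ to $Z_0$, and $h_k=(P_k-P_{k-1})/\sigma_k$ to $Z_k$ for $1\le k\le K+1$. At an input $x$ where $f_i$ is run, the resulting value of $f_i$ is
\[
P_{K+1}(x)-\sum_{k>i:\,\theta_k=1}(P_k-P_{k-1})(x).
\]
This is zero, because for each such $k$ we have $x\in X_{k-1}$ and hence $g_k(x)=1$.

It remains to bound the norms. The scales decrease geometrically, so by Leibniz's rule $P_k$ is smooth at scale $\rho_k$, with a constant independent of $k$. If $k\le K$ and $\theta_k=0$, then $P_k-P_{k-1}$ is supported in $CnQ^{k-1/2}$ $\rho_k$-cells. So \eqref{norm} gives $\|h_k\|^2\le CnpQ^{-1/2}$. In the same way, $\|h_{K+1}\|^2\le CKnpQ^{-1/2}$.

For the remaining indices, let $\|\cdot\|_1$ be the norm of the exponential kernel of length $1$. By \eqref{norm}, for $k\le K$,
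\[
\|P_k\|_1^2\le CnQ^k/\rho_k\quad\text{if }\theta_k=1,\qquad\qquad\|P_k-P_{k-1}\|_1^2\le CnQ^k/\rho_k\quad\text{if }\theta_k=0 .
\]
Also $\|P_0\|_1\le C$. The triangle inequality and a geometric sum give $\|P_k\|_1^2\le CnQ^k/\rho_k$ for all $0\le k\le K$. Hence $\|h_k\|^2\le Cnp/Q$ when $\theta_k=1$. Altogether,
\[
\sum_{k=0}^{K+1}\|h_k\|^2\le C+CKnp\,2^{-K}\le C+CK^3p^{d+2}2^{-K}\le C .
\]
Since $h_0=1$ on $\Omega$, \eqref{fool} gives $V_D(x)\ge c$ for every $x\in\Omega$. Therefore
\[
\int_\Omega V_D(x)\,dx\ge\frac{cp}{K}\,\cE(T)\ge\sqrt p\;\cE(T)
\]
for large $N$. Finally, $\sqrt p\ge\exp(c_0\sqrt{\log N})$ for a suitable $c_0(d)>0$. For this $c_0$ we also have $\Lambda_-\le p$, so the argument covers every design of cost at most $L\Lambda_-T$. \qed

\end{document}
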